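# FedPack: Optimal Rates for Federated Fine-Tuning in the Memory of a Single Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace methods such as FedKRSO let a client fine-tune every parameter while holding little more than the model. To do so they give up the full-size buffers on which the known optimal methods rely: momentum, gradient estimators and control variates. This paper shows that the optimal rates survive without separate storage for these buffers. Merely writing down an $\varepsilon$-stationary point of an $L$-smooth loss in a ball of radius $R$ takes $b=\log_2(LR/\varepsilon)$ bits per parameter, up to an additive constant. We propose FedPack, which uses only low-rank subspace gradients and keeps its optimizer state in digits that the weights do not currently need. With $b+O(1)$ bits per parameter in total, it attains the optimal number of synchronizations under Hessian similarity, the optimal $\varepsilon^{-7/4}$ rate for nonconvex losses with Lipschitz Hessians, and the optimal accelerated rates for convex and strongly convex losses. With noisy gradients it attains sample complexity $\varepsilon^{-3-c}$ for every fixed $c>0$, and $O(\log\log(1/\varepsilon))$ further bits give the optimal $\tilde O(\varepsilon^{-3})$. No bound on gradient heterogeneity is assumed.

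## I. Introduction

Federated full fine-tuning of a large model is limited by client memory. LoRA [2] avoids the limit by training few parameters. FedKRSO, due to Yang, Wu, Guo, Sun and Gong [1], aims at the quality of full fine-tuning with the memory of LoRA. Its clients compute rank-$r$ sketches of the gradient, update one copy of the model in place, and erase the optimizer state whenever the subspace changes. Its guarantee is a slowed version of the rate of stochastic gradient descent (SGD), and the analysis of momentum is left open.

This raises a question about all algorithms: *what rates are possible for a client whose memory is just large enough for the model?* Acceleration, variance reduction and drift correction each improve on plain gradient steps by a polynomial factor, and each stores further model-sized vectors. Those vectors can be quantized. However, their rounding errors accumulate, and the direct remedy costs order $\log(1/\varepsilon)$ extra bits per parameter, which is comparable to another copy of the model.

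We show that the weights and the optimizer state never need high precision at the same time. When the gradient is large, or when momentum is carrying the iterate far, the weights tolerate a coarse grid. The bits released are enough, up to an additive constant, to hold the state. Our contributions are the following.

- We design FedPack, three in-place methods that use the subspace gradients and rank-$r$ messages of FedKRSO.
- We prove the rates in Table I. Each matches, in its leading term, the rate that is optimal with unlimited memory, up to logarithms in the stochastic case.
- We observe that every algorithm needs about $b$ bits per parameter, however long it runs. The memory in Table I is therefore optimal up to the stated additive terms.

**Table I.** Leading terms of the cost of reaching $\|\nabla F\|\le\varepsilon$. The parameters are defined in Sec. V.

| Setting and cost | Plain gradient steps | FedPack | Bits per parameter | Lower bound on cost |
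|---|---|---|---|---|
| Nonconvex, synchronizations | $L\Delta/\varepsilon^2$ | $\delta\Delta/\varepsilon^2$ | $b+O(1)$ | [19] |
| Nonconvex, sample gradients | $L\Delta\sigma^2/\varepsilon^4$ | $\tilde O(L\Delta\sigma/\varepsilon^3)$ | $b+O(\log\log(\sigma/\varepsilon))$ | [17] |
| Lipschitz Hessian, gradients | $L\Delta/\varepsilon^2$ | $\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}$ | $b+O(1)$ | [22] |
| Convex, gradients | $LD/\varepsilon$ | $\sqrt{LD/\varepsilon}$ | $b+O(1)$ | [23] |
| Strongly convex, gradients | $\frac L\mu\log\frac{\mu D}{\varepsilon}$ | $\sqrt{L/\mu}\,\log\frac{\mu D}{\varepsilon}$ | $b+O(1)$ | [23] |

Equivalently, a device with $b$ bits per parameter and no room for optimizer state reaches gradient norm $O(LR2^{-b})$ at the optimal deterministic rates. Its number format permits nothing better in the worst case.

## II. Related Work

*1) Memory-efficient optimization.* Subspace optimization [3] has been combined in federated learning with drift correction [4] and with momentum that is reset each round [5]. Accelerated subspace methods such as [6] retain full-size auxiliary iterates. Block acceleration without momentum is known for structured least-squares problems [7]. Low-bit optimizers [8], [9] compress a buffer stored beside the weights. ECO [10] removes master weights but keeps a momentum buffer, and its error floor grows as the momentum parameter tends to one. Memory–query tradeoffs have mainly been studied for nonsmooth convex problems [13], [14], where optimal query complexity requires much more memory than one iterate. We know of no earlier result giving the rates of Table I with $(1+o(1))b$ bits per parameter.

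*2) Optimal rates with unlimited memory.* The rates themselves are known. See [15], [16] for variance reduction, [18], [19] for drift correction, [20], [21] for Lipschitz Hessians, and [24], [28] for convex losses. The synchronization lower bound of [19] is for zero-respecting algorithms.

We borrow several tools. Nested reference points are from SNVRG [16]. Undoing an operation by replaying its seed is used in [26] and [1]. Norm-scaled rounding is from QSGD [12], and storing an anchor plus an offset resembles bit centering [11]. Our heavy-ball analysis uses the trapezoid inequality and averaged iterates, as in [21]. Our convex schedule combines repeated regularization [24] with the idea of Ekeland's principle [25]. What is new is the sharing of one word between weights and state, together with methods whose error stays at the resolution of that word.

## III. Preliminaries

### A. Federated Fine-Tuning

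There are $N$ clients, and the goal is to find $W\in\mathbb R^{d_m\times d_n}$ with $\|\nabla F(W)\|\le\varepsilon$, where
$$F=\frac1N\sum_{i=1}^N F_i,\qquad F_i(W)=\mathbb E f_i(W;\xi).$$
We treat matrices as vectors of dimension $d=d_md_n$, with the Frobenius norm. As in [1], a client can compute $\nabla f_i(W;\xi)P^\top$ for $P\in\mathbb R^{r\times d_n}$ without forming the full gradient. We use $m=\lceil d_n/r\rceil$ fixed matrices $P$ that select disjoint *blocks* of columns. A *pass* visits all $m$ blocks, and so costs as many subspace gradients as it takes to see one full gradient. A minibatch can be evaluated again from its seed.

### B. Memory Model

Our model is a blockwise version of that of [14]. The persistent state of a client is a string of bits. In one block operation, the client evaluates subspace gradients at points decoded from its state, may exchange $d_m\times r$ matrices with the server, and rewrites part of its state. It has a workspace of $O(d_mr)$ exact numbers, which is erased afterwards. The server only averages and relays messages. Seeds come from a shared read-only random tape, which is not counted. The output is decoded from the state.

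A method *uses $B$ bits per parameter* if its state never exceeds $Bd$ bits, plus polylogarithmically many bits for counters and scale factors. The weights count toward this total, and no copy of the initial model $W^0$ is kept elsewhere. A method aborts if it would exceed its budget. We analyze runs without aborts and count an abort as a failure.

### C. Rounding

In descriptions and proofs we divide $F$ by $L$, so that $L=1$. We put $\eta=c\varepsilon$, where the small absolute constant $c$ is chosen last. The symbol $\lesssim$ hides absolute constants.

Let $\mathcal G_h=(h/\sqrt d)\mathbb Z^d$. Entrywise nearest rounding to $\mathcal G_h$ is written $[u]_h$ and has error at most $h/2$. Entrywise stochastic rounding $S_h(u)$ is unbiased and satisfies
$$\|S_h(u)-u\|\le h,\qquad \mathbb E\|S_h(u)-u\|^2\le h^2/4 .$$

One pass can measure the norm of a vector without storing it. Round each block's squared norm up to a multiple of $\eta^2/m$, add, take the square root, and round up. This gives a positive integer multiple $\|u\|_+$ of $\eta$ with
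$$\|u\|\le\|u\|_+\le\|u\|+2\eta.$$
For an integer $n\ge1$ define $\mathcal Q_n(u)=S_{\|u\|_+/\sqrt n}(u)$. It is unbiased, and
$$\mathbb E\|\mathcal Q_n(u)-u\|^2\le\frac{\|u\|^2+4\eta^2}{2n}.\tag{1}$$

## IV. Design of FedPack

### A. Overview of FedPack

Storing a vector of norm $M$ on the grid $\mathcal G_h$ takes about $\log(M/h)$ bits per entry. FedPack relies on two cancellations.

- If the gradient has norm $G$, a descent step tolerates weights on a grid of resolution proportional to $G$. Weights and gradient estimate together take $\log(R/G)+\log(G/\eta)=\log(R/\eta)$ bits.
- Momentum with friction $1/n$ tolerates weights at resolution $\eta\sqrt n$ and a velocity rounded by $\mathcal Q_n$. Together they take $\log\frac{R}{\eta\sqrt n}+\log\sqrt n=\log(R/\eta)$ bits.

Both are tight fits, so rounding errors must not be allowed to accumulate beyond them.

### B. Gradient Tracking by Replay

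The first method follows the gradient through a chain of coarse anchors. Fix powers of two $1=t_0<\dots<t_I$, one of which is called $\tau$, and put $t_{I+1}=\infty$. Let $a_0=x$ be the iterate. For $1\le j\le I$, the anchor $a_j\in\mathcal G_{t_j\eta}$ is a rounded earlier iterate. Define
$$\bar e_j=\begin{cases}\nabla F_1(a_{j-1})-\nabla F_1(a_j),&t_j\le\tau,\\ \nabla F(a_{j-1})-\nabla F(a_j),&\tau<t_j<\infty,\\ \nabla F(a_I),&j=I+1.\end{cases}$$
Each $\bar e_j$ has a minibatch estimate $e_j$, of which only the seed is kept. With $\gamma=\eta/(I+1)$, the client stores the single vector
$$g=\sum_{j=1}^{I+1}[e_j]_\gamma .\tag{2}$$

**Algorithm 1 (run by client 1).**

1. Measure the norm $G_{-1}=\|e\|_+$ of an estimate $e$ of $\nabla F(W^0)$ that is accurate to $\eta$. If $G_{-1}\le100\eta$, return $W^0$.
2. Set $x=[W^0]_{G_{-1}/10}$, $a_j=[x]_{t_j\eta}$ for $j\geq1$, and $\ell=0$. Build $g$.
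3. Let $G=\|g\|_+$. If $G\le100\eta$, return $x$.
4. Set $x'=[x-g/4]_{G/10}$ and $\ell'=\ell+G/\eta$.
5. Renew $a_0$ as $x'$. For each $j\ge1$ with $\lfloor\ell'/t_j\rfloor>\lfloor\ell/t_j\rfloor$, renew $a_j$ as $[x']_{t_j\eta}$.
6. For each $j$ such that $a_{j-1}$ was renewed, choose a new estimate $e_j'$. Block by block, add $\sum_j([e_j']_\gamma-[e_j]_\gamma)$ to $g$, recomputing each old $e_j$ from its seed and the old anchors.
7. Discard the old values and go to step 3.

If $a_j$ is renewed then so is $a_{j-1}$, because $t_{j-1}$ divides $t_j$. Step 6 subtracts exactly the integers that were added earlier. Hence (2) holds at all times, and $g$ contains only $I+1$ rounding errors however long the run is. The control variate $\nabla F-\nabla F_1$ may be arbitrarily large, but it is never stored.

Other clients are needed only for estimates with $t_j>\tau$. We call a step that renews such an estimate a *synchronization*. In it, client 1 sends its state to the others, and they return blocks of their estimates.

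### C. Momentum on a Coarse Grid

The other two methods use exact gradients. All clients hold the same state, and the server averages their gradient blocks. Put $\theta=1/n$. A prime denotes the next value.

**Algorithm 2 (heavy ball, then polishing).** Let $\beta=\frac{1-\theta}{1+\theta}$, $H=\eta\sqrt n$ and $V=n^3\eta$. Start from $x=S_H(W^0)$ and $p=0$.

1. Run the following step a uniformly random number $t_*\in\{0,\dots,T-n-1\}$ of times. Let $u=p-\nabla F(x)$.
   - If $\|u\|_+\le V$, overwrite $p$ by $\hat u=\mathcal Q_n(u)$. Then set $x'=S_H(x+\hat u)$ and $p'=\beta\hat u$.
   - Otherwise *reset*: overwrite $p$ by $\hat g=\mathcal Q_n(\nabla F(x))$. Then set $x'=S_H(x-\hat g)$ and $p'=0$.
2. Set $y=[x]_\eta$. While $\|\nabla F(y)\|_+>C_2\eta$, for a constant $C_2$ fixed in Sec. V-B, perform
$$\hat g=\mathcal Q_4(\nabla F(y)),\qquad \hat q=\mathcal Q_4\big(\nabla F(y+\hat g)-\nabla F(y)\big),\qquad y'=S_\eta(y-\hat q/4).$$

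Polishing is an inexact gradient method for $\frac12\|\nabla F\|^2$. It replaces the averaging of iterates, for which there is no memory.

**Algorithm 3 (one Nesterov phase on a convex function $\varphi$).** The inputs are a point $z$, an anchor $a$, and parameters $n$, $T$ and $H\ge\eta$. Let $\beta=1-\theta$. Start from $x=a+S_H(z-a)$ and $v=0$, and iterate
$$y=x+\beta v,\qquad \hat g=\mathcal Q_4(\nabla\varphi(y)),\qquad x^+=y-\hat g/4,$$
$$x'=a+S_H(x^+-a),\qquad v'=\mathcal Q_n(x^+-x).$$
Return $x$ after a uniformly random number of steps in $\{0,\dots,T-1\}$. Only $a$, $x-a$, $v$ and $\hat g$ are stored.

### D. Communication Overhead and Memory Footprint

A pass involving all clients consists of $m$ exchanges of $d_m\times r$ matrices. A step of Algorithm 2 or 3 takes $O(1)$ passes.

Say that a vector in $\mathcal G_h$ of norm at most $M$ has *width* $\max\{0,\log_2(M/h)\}$. Then $\mathcal Q_n(u)$ has width at most $\frac12\log_2n+1$. If $a\in\mathcal G_h$ is within $O(h)$ of a stored vector $x$, we store it through $a-[x]_h$, which has width $O(1)$.

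**Lemma 1.** *A state consisting of $k$ vectors of total width $w$ needs $w+O(k)$ bits per parameter. Within the same bound, one such state can be converted into another block by block. It suffices that each new block depend only on the old block, on stored scalars, and on gradients at points decoded from vectors common to both states.*

*Proof.* A vector of width at most $s\in\mathbb N$ is a multiple of an integer vector $z$ with $\|z\|_1\le\sqrt d\,\|z\|\le2^sd$. Write $z_l=2^sq_l+r_l$ with $0\le r_l<2^s$, so that $\sum_l|q_l|\le2d$. The remainders of all $k$ vectors at position $l$ share one word of at most $w+k$ bits. The quotients are written in signed unary, using at most $4d$ bits per vector. During a conversion, words are overwritten in place while both the old and the new unary strings are kept. Common vectors remain decodable throughout. ∎

Every update in Algorithms 1–3 has this form.

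## V. Convergence Analysis

We restore $L$ in assumptions and theorem statements. Write $F^\star=\inf F$ and $b=\log_2(LR/\varepsilon)\ge0$. We assume that $W^0\in\mathcal G_{\varepsilon/L}$, so that the initial model fits in memory.

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Range).** $F(W^0)-F^\star\le\Delta$, and $\|W\|\le R$ whenever $F(W)\le F^\star+100\Delta$.

**Assumption 3 (Noise).** Sample gradients are unbiased with variance at most $\sigma^2$, and $\mathbb E\|\nabla f_i(W;\xi)-\nabla f_i(W';\xi)\|^2\le L^2\|W-W'\|^2$.

**Assumption 4 (Similarity).** $\nabla F-\nabla F_1$ is $\delta$-Lipschitz, with $\delta>0$.

Assumption 4 always holds with $\delta=2L$. Under Assumptions 1 and 2 a minimizer exists, and the level set contains the ball of radius $\sqrt{200\Delta/L}$ around it. Thus $\Delta\le LR^2/200$, and $\|\nabla F\|\le2LR$ on the level set. We may assume $\Delta\ge\varepsilon^2/(2L)$, since otherwise $W^0$ is already a solution.

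**Proposition 1.** *Any method that succeeds with probability $1/2$ on all problems satisfying these assumptions needs a state of at least $(b-4)d-1$ bits. This holds even for strongly convex quadratics with exact gradients.*

*Proof.* Let $W^0=0$ and $F_i(W)=\frac L2\|W-W^\star\|^2$, with $W^\star$ uniform in the ball of radius $R/11$. Assumption 2 holds with $\Delta=LR^2/242$. For a fixed tape, $M$ bits encode at most $2^M$ outputs, and the output must be within $\varepsilon/L$ of $W^\star$. By volume, the success probability is at most $2^M(11\varepsilon/(LR))^d$. ∎

### A. Variance Reduction and Drift Correction

Fix an integer $J\ge0$. Put $\bar\sigma=\max\{1,\sigma/\eta\}$ and $\chi=\bar\sigma^{\,1+1/(2^{J+1}-1)}$. The numbers $u_j=\chi^{1-2^{-j}}$, $0\le j\le J$, satisfy
$$u_j^2/u_{j-1}=\chi\quad(1\le j\le J),\qquad \bar\sigma^2/u_J=\chi .$$
Let the scales $t_j$ be the distinct values obtained by rounding $u_0,\dots,u_J$ and $\max\{1,1/\delta\}$ down to powers of two. The last of these numbers gives $\tau$. Then $I\le J+1$. Inserting a scale cannot increase the ratios below, so
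$$\min\{t_j,\bar\sigma\}^2\le2\chi\,t_{j-1}\qquad(1\le j\le I+1).\tag{3}$$

**Lemma 2.** *Suppose $\|a_j-x\|\le2t_j\eta$ for all $j$. With failure probability $p$, an estimate with $\|e_j-\bar e_j\|\le4\gamma$ can be selected using $O(\log^2(1/p))$ passes over batches of size $O((I+1)^2\min\{t_j,\bar\sigma\}^2)$. If all estimates are this accurate, then $\|g-\nabla F(x)\|\le7\eta$.*

*Proof.* Use the same sample at both anchors. By Assumption 3, the one-sample estimate has variance at most $16\min\{t_j,\bar\sigma\}^2\eta^2$. A batch of the stated size therefore has mean squared error at most $\gamma^2/8$. When $t_j>\tau$ the batch is divided equally among the clients, with each share rounded up.

We apply the selection rule of [27]. Take $O(\log(1/p))$ independent batches. By the inequalities of Markov and Hoeffding, with probability $1-p$ more than half of them give estimates within $\gamma$ of $\bar e_j$. Measure all pairwise distances, overestimating each by at most $\gamma$. Select an estimate whose measured distance to more than half of the estimates is at most $3\gamma$. Every accurate estimate qualifies. Every qualifying estimate is within $3\gamma$ of an accurate one.

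Let $a_*$ be the anchor of scale $\tau$. Telescoping gives
$$\sum_j\bar e_j=\nabla F_1(x)-\nabla F_1(a_*)+\nabla F(a_*).$$
This differs from $\nabla F(x)$ by at most $\delta\|x-a_*\|\le2\eta$; if $\tau=1$ then $a_*=x$. Estimation and rounding add at most $4.5\gamma(I+1)=4.5\eta$. ∎

**Theorem 1.** *Let Assumptions 1–4 hold, and let $0\le J\le\lceil\log_2\log_2(4+\sigma/\varepsilon)\rceil$. Algorithm 1 uses $b+O(J+1)$ bits per parameter and finds an $\varepsilon$-stationary point with probability at least $0.9$. It makes $O(1+\delta\Delta/\varepsilon^2)$ synchronizations, each of $\tilde O(m)$ exchanges. The number of single-sample passes, summed over clients, is*
$$\tilde O\left(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac\sigma\varepsilon\Big)^{1+\frac1{2^{J+1}-1}}+\frac{\sigma^2}{\varepsilon^2}\right),$$
*plus $\tilde O(N)$ per synchronization. For the largest $J$, the exponent may be replaced by $1$. If $\sigma=0$ and $J=0$, the method is deterministic and no logarithmic factors occur.*

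*Proof.* We argue on the event that every estimate is accurate, and bound its probability at the end.

*Start.* We have $|G_{-1}-\|\nabla F(W^0)\||\le3\eta$. If the method continues, the first rounding moves $W^0$ by at most $\|\nabla F(W^0)\|/19$. This raises $F$ by at most $\frac12\|\nabla F(W^0)\|^2\le\Delta$.

*Anchors.* A step has length at most $G/4+G/20=0.3G$ and increases $\ell$ by $G/\eta$. Since the last renewal of $a_j$, the counter has increased by less than $t_j$. Hence $\|a_j-x\|\le2t_j\eta$, and Lemma 2 applies. In particular $|G-\|\nabla F(x)\||\le9\eta$, so the output has gradient norm at most $109\eta\le\varepsilon$.

*Descent.* When $G>100\eta$ we have $0.98G\le\|g\|\le G$. By smoothness,
$$F(x')-F(x)\le-\frac{\|g\|^2}4+\frac{G^2}{20}+7\eta(0.3G)+\frac{(0.3G)^2}2\le-\frac{G^2}{10}.$$
So all iterates lie in the level set, and $\sum G^2\le20\Delta$. The final counter satisfies $\ell\le\sum G^2/(100\eta^2)\le\Delta/\eta^2$.

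*Memory.* Consecutive values of $G$ differ by at most $0.3G+18\eta\le G/2$, and the same holds for $G_{-1}$ and the first $G$. The state during a step consists of:

- the new iterate, of width $\log_2(R/G)+O(1)$;
- the vector $g$, whose old and new versions have width $\log_2((I+1)G/\eta)+O(1)$;
- the old iterate, stored relative to the new one;
- the old and new anchors, stored relative to their respective iterates.

The last two items are $O(I+1)$ vectors of width $O(1)$. Since $\eta\le G\lesssim R$, Lemma 1 gives $b+O(J+1)$ bits.

*Cost.* The estimate $e_j$ is drawn at most $1+\ell/t_{j-1}$ times and replayed at most once per draw for its removal. If $t_j>\tau$ then $t_{j-1}\ge\tau$, so there are $O(1+\ell/\tau)=O(1+\delta\Delta/\eta^2)$ synchronizations. By Lemma 2 and (3), the number of sample passes is $\tilde O(\bar\sigma^2+\chi\ell)$, plus the rounding of the clients' shares.

Before the first inaccurate estimate there are $O((I+1)\Delta/\eta^2)$ draws. Taking $p$ to be a small constant divided by this number gives the success probability. If $\sigma=0$, one sample is exact and no selection is needed. ∎

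### B. Acceleration for Nonconvex Losses

Assume now that gradients are exact and that $\nabla^2F$ is $\rho$-Lipschitz. Set $n=\lfloor(\rho\eta)^{-1/4}\rfloor$, so that $\rho\eta n^4\le1$. Until the proof of Theorem 2, assume that $n$ exceeds a large constant and that $\Delta\ge n^4\eta^2$. Put
$$T=\Big\lfloor\frac{\Delta}{n\eta^2}\Big\rfloor,\qquad \alpha=\frac{1+\theta}2,\qquad \Phi(x,p)=F(x)+\alpha\langle p,\,p-\nabla F(x)\rangle .$$
Smoothness gives
$$\Phi(x,p)\ge F(x-\alpha p)+\|p\|^2/3.\tag{4}$$

**Lemma 3.** *Each heavy-ball step of Algorithm 2 satisfies*
$$\mathbb E\,\Phi(x',p')\le\Phi(x,p)-\frac\theta2\|u\|^2-\frac{V^2}{10}\mathbf 1\{\mathrm{reset}\}+n\eta^2 .$$

*Proof.* Write $g=\nabla F(x)$. First suppose there is no reset, and let $y=x+\hat u$. Then $\|\hat u\|\le2V$ and $\rho V\le\theta$. The two Lipschitz conditions give
$$F(y)-F(x)\le\langle g,\hat u\rangle+\tfrac12\|\hat u\|^2,$$
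$$F(y)-F(x)\le\tfrac12\langle g+\nabla F(y),\hat u\rangle+\tfrac\rho{12}\|\hat u\|^3 .$$
Combine these with weights $\theta$ and $1-\theta$. Using $\alpha\beta=(1-\theta)/2$ and $\alpha(1-\beta^2)=2\theta/(1+\theta)\ge5\theta/3$, we obtain
$$\Phi(y,\beta\hat u)\le F(x)+\alpha\langle g,\hat u\rangle+\big(\alpha\beta^2+\tfrac{2\theta}3\big)\|\hat u\|^2\le F(x)+\alpha\langle g,\hat u\rangle+(\alpha-\theta)\|\hat u\|^2 .$$
Now use (1), $\alpha-\theta\le\frac12$, and $\langle g+u,u\rangle=\langle p,p-g\rangle$. They give
$$\mathbb E\,\Phi(y,p')\le\Phi(x,p)-\tfrac{3\theta}4\|u\|^2+\theta\eta^2.$$
Rounding $y$ to $x'$ raises the expectation of $F$ by at most $H^2/8$. It changes the expectation of $\nabla F$ by at most $\rho H^2/8$. Since $\rho\|p'\|\le1$, the expectation of $\Phi$ rises by at most $H^2/4=n\eta^2/4$. This proves the first case.

At a reset, smoothness and (1) give
$$\mathbb EF(x')\le F(x)-\big(\tfrac12-\tfrac\theta4\big)\|g\|^2+n\eta^2.$$
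Also,
$$\Phi(x,p)-F(x)=\tfrac\alpha2\big(\|u\|^2+\|p\|^2-\|g\|^2\big).$$
As $\frac14\le\frac\alpha2\le\frac12-\frac\theta4$, it follows that $\mathbb E\,\Phi(x',0)\le\Phi(x,p)-\|u\|^2/4+n\eta^2$. Finally $\|u\|\ge V-2\eta\ge0.9V$, so $\|u\|^2/4\ge\theta\|u\|^2/2+V^2/10$. ∎

**Lemma 4.** *There is an absolute constant $C_1\ge1$ such that, with probability at least $0.95$, all heavy-ball iterates have norm $O(R)$ and some point $\bar x$ satisfies*
$$\|\nabla F(\bar x)\|\le C_1\eta,\qquad\|\bar x-x_{t_*}\|\le C_1n^2\eta .$$

*Proof.* For the analysis, continue the iteration to time $T$. By Lemma 3 and (4), the sequence $\Phi_t-F^\star+(T-t)n\eta^2$ is a nonnegative supermartingale. Its initial expectation is at most $3\Delta$, so it stays below $100\Delta$ with probability at least $0.97$. In that case (4) gives $\|x_t-\alpha p_t\|\le R$ and $\|p_t\|^2\le300\Delta\lesssim R^2$.

Summing Lemma 3 shows that $\sum_{t<T}\mathbb E\|u_t\|^2\lesssim Tn^2\eta^2$, and that the expected number of resets is $O(T/n^5)$. Write $s=t_*$, and note that $T-n\ge T/2$. Since $s$ is uniform,
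$$\mathbb E\|u_{s+l}\|^2\lesssim n^2\eta^2\qquad(0\le l\le n).$$
A reset occurs among steps $s,\dots,s+n-1$ with probability $O(n^{-4})$.

Let $\zeta_t=\hat u_t-u_t$, and put $\zeta_t=0$ at resets. Without resets in the window, $\nabla F(x_t)=\beta(u_{t-1}+\zeta_{t-1})-u_t$. Therefore
$$\sum_{t=s+1}^{s+n}\nabla F(x_t)=\beta u_s-u_{s+n}-(1-\beta)\sum_{t=s+1}^{s+n-1}u_t+\beta\sum_{t=s}^{s+n-1}\zeta_t .$$
Each of the four terms on the right has root mean square $O(n\eta)$. For the third, use $1-\beta\le2/n$. For the fourth, use (1) and the orthogonality of martingale differences.

Without resets, the path length of the window is at most $\sum_{t=s}^{s+n-1}(\|u_t\|+\|\zeta_t\|+H)$, and this sum has expectation $O(n^2\eta)$. By Markov's inequality, with probability $0.98$ there is no reset, the average gradient is $O(\eta)$, and the path length is $O(n^2\eta)$.

Let $\bar x$ be the average of $x_{s+1},\dots,x_{s+n}$. Expand each gradient around $\bar x$. The linear terms cancel, so $\nabla F(\bar x)$ differs from the average gradient by $O(\rho n^4\eta^2)=O(\eta)$. ∎

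**Theorem 2.** *Let Assumptions 1 and 2 hold, let gradients be exact, and let $\nabla^2F$ be $\rho$-Lipschitz. With $b+O(1)$ bits per parameter, FedPack finds an $\varepsilon$-stationary point with probability at least $0.9$ in*
$$O\left(\frac{\Delta L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}}+\frac{L^2}{\rho\varepsilon}\right)$$
*passes.*

*Proof.* If $n$ is bounded by a constant or $\Delta<n^4\eta^2$, use Algorithm 1 with $\sigma=J=0$ and $\delta=2$. Its $O(\Delta/\eta^2)$ passes are within the bound.

Otherwise use Algorithm 2, and suppose that the point $\bar x$ of Lemma 4 exists. In a polishing step write $e=y-\bar x$, $g=\nabla F(y)$ and $A=\nabla^2F(y)$. Suppose $\|e\|\le20C_1n^2\eta$. Then $\rho\|e\|\le\frac14$ for large $n$, and Taylor's theorem gives
$$\|Ae-g\|\le\|\nabla F(\bar x)\|+\tfrac\rho2\|e\|^2\le(C_1+200C_1^2)\eta .$$
Choose $C_2=4(C_1+200C_1^2)+2$. As long as the loop continues, the right side is at most $\|g\|/4$.

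By (1), both $\mathbb E\|\hat g\|^2$ and $\mathbb E\|\hat q\|^2$ are at most $2\|g\|^2$. The difference of gradients that defines $\hat q$ is within $\rho\|\hat g\|^2/2$ of $A\hat g$. Hence
$$\mathbb E\langle\hat q,e\rangle\ge\langle g,Ae\rangle-\rho\|e\|\,\|g\|^2\ge\tfrac12\|g\|^2,$$
and so
$$\mathbb E\|e'\|^2\le\|e\|^2-\tfrac14\|g\|^2+\tfrac18\|g\|^2+\tfrac14\eta^2\le\|e\|^2-\eta^2 .$$

Initially $\|e\|\le2C_1n^2\eta$. Stop the process when the loop ends or $\|e\|$ exceeds $20C_1n^2\eta$. By optional stopping, the second event has probability at most $0.01$, and the expected duration is at most $4C_1^2n^4$. Thus, with probability at least $0.98$, the loop ends within $400C_1^2n^4$ steps, at a point with gradient norm at most $C_2\eta\le\varepsilon$. The total number of passes is $O(T+n^4)$, as claimed.

For the memory, note that $R\ge\sqrt\Delta\ge n^2\eta$. The heavy-ball state has width
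$$\log_2\frac R{\eta\sqrt n}+\tfrac12\log_2n+O(1)=b+O(1).$$
During polishing, $y$ has width $b+O(1)$, while $\hat g$ and $\hat q$ have width $O(1)$. ∎

### C. Acceleration for Convex Losses

**Lemma 5.** *Let $\varphi$ be convex and $2$-smooth, with a minimizer $z^\star$. Write $\operatorname{gap}(x)=\varphi(x)-\varphi(z^\star)$ and*
$$\mathcal E=\operatorname{gap}(z)+\|z-z^\star\|^2/n^2+TH^2 .$$
*The output of Algorithm 3 has expected gap at most $12n\mathcal E/T$. Moreover,*
$$\Pr\big[\max_t\|x_t-z^\star\|>M\big]\le12n^2\mathcal E/M^2 .$$

*Proof.* Let $g=\nabla\varphi(y)$. By (1), $\mathbb E\|\hat g\|^2\le\frac98\|g\|^2+\frac12\eta^2$. For any point $u$ fixed before $\hat g$ is drawn, smoothness and convexity give
$$\mathbb E\big[\varphi(x^+)+2\|x^+-u\|^2\big]\le\varphi(u)+2\|y-u\|^2-\tfrac14\|g\|^2+\tfrac3{16}\mathbb E\|\hat g\|^2\le\varphi(u)+2\|y-u\|^2+\eta^2.\tag{5}$$
Define
$$w=\theta(x-z^\star)+\beta v,\qquad\Psi=2\operatorname{gap}(x)+2\beta^2\|v\|^2+2\|w\|^2 .$$
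Let $v^+=x^+-x$ and $w^+=\theta(x^+-z^\star)+\beta v^+$. Adding (5) for $u=x$ and for $u=\beta x+\theta z^\star$ yields
$$\mathbb E\big[2\operatorname{gap}(x^+)+2\|v^+\|^2+2\|w^+\|^2\big]\le\Psi-\theta\operatorname{gap}(x)+2\eta^2 .$$

Given $x^+$, the two final roundings are independent and unbiased. Rounding $x^+$ adds at most $H^2$ to the expectation of $\Psi$. By (1), rounding $v^+$ adds at most $2\beta^2\theta\|v^+\|^2+8\eta^2$. Since $\beta^2(1+\theta)\le1$ and $H\ge\eta$,
$$\mathbb E\Psi'\le\Psi-\theta\operatorname{gap}(x)+11H^2 .$$
Also $\mathbb E\Psi_0+11TH^2\le12\mathcal E$, so summing proves the first claim. For the second, note that $\theta^2\|x-z^\star\|^2\le\Psi$, and apply the maximal inequality to the nonnegative supermartingale $\Psi_t+11(T-t)H^2$. ∎

Call a point $z$ *$(s,\Gamma)$-flat* if
$$F(x)\ge F(z)-s\|x-z\|-\Gamma\qquad\text{for all }x .$$
If $\psi$ is $s$-Lipschitz, every $\Gamma$-approximate minimizer of $F+\psi$ is $(s,\Gamma)$-flat. This holds wherever $\psi$ is centered. Rounding an anchor therefore does not affect the slope $s$, which is what prevents errors from accumulating over phases.

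**Theorem 3.** *Let Assumption 1 hold, let gradients be exact, and let $F$ be convex. Suppose $\|W^0\|\le R$ and some minimizer $W^\star$ satisfies $\|W^0-W^\star\|\le D\le2R$. With $b+O(1)$ bits per parameter, FedPack finds an $\varepsilon$-stationary point with probability at least $0.9$ in $O(\sqrt{LD/\varepsilon})$ passes. If $F$ is $\mu$-strongly convex, then $O(\sqrt{L/\mu}\log(2+\mu D/\varepsilon))$ passes suffice.*

*Proof.* Let $A$ be a large integer constant and $\varepsilon_0=A\eta$. If $D\le\varepsilon_0$, return $W^0$. Otherwise enlarge $D$ by a factor of at most four so that $D=4^U\varepsilon_0$ with $U\in\mathbb N$. For $-U\le k\le U$ define
$$\Gamma_k=4^{-k}\varepsilon_0D,\qquad\nu_k=2^{U-|k|},\qquad\omega_k=1+\min\{|k|,U-|k|\},$$
$$R_k=\nu_k\sqrt{\Gamma_k}=\min\{D,\Gamma_k/\varepsilon_0\}.$$
Then $\sqrt{\Gamma_k}\ge\varepsilon_0\nu_k$, $\omega_k^4\lesssim\nu_k$ and $\sum_k\omega_k^{-2}\le7$.

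Start from $z_{-U}=W^0$. For $k=-U+1,\dots,U$, obtain $z_k$ from $z_{k-1}$ by Algorithm 3, with
$$\varphi_k(x)=F(x)+s_k\sqrt{\|x-a_k\|^2+s_k^2},$$
$$n=\lceil\nu_k/\omega_k^4\rceil,\qquad H=\eta\,\omega_k^3\sqrt n,\qquad T=A\nu_k\omega_k^{10}.$$
The anchors and slopes are
$$(a_k,s_k)=\begin{cases}\big([W^0]_D,\ \Gamma_k/D\big),&k\le0,\\ \big([z_{k-1}]_{R_k},\ s_{k-1}+\varepsilon_0/\omega_k^2\big),&k\ge1.\end{cases}$$
Thus $s_0=\varepsilon_0$, and $s_k\le5\varepsilon_0$ for $k\ge0$.

The regularizer is convex, $1$-smooth and $s_k$-Lipschitz. It lies between $s_k\|x-a_k\|$ and $s_k\|x-a_k\|+s_k^2$. Its gradient is a function of the stored state. Say that phase $k$ *succeeds* if $\operatorname{gap}(z_k)\le\Gamma_k$ and its iterates stay within $A\omega_k^3R_k$ of a fixed minimizer $z^\star$ of $\varphi_k$.

*Starting conditions.* We claim that if all earlier phases succeed, then in phase $k$
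$$\operatorname{gap}(z_{k-1})\lesssim\Gamma_k,\qquad\|z_{k-1}-z^\star\|+\|a_k-z^\star\|\lesssim\omega_k^2R_k,\tag{6}$$
with constants independent of $A$.

For $k\le0$ we have $\|a_k-W^\star\|\le1.5D$ and $s_k^2\le\Gamma_k$. Hence $\min\varphi_k\le F^\star+2.5\Gamma_k$. Any point $z$ of gap at most $\Gamma_k$, including $z^\star$, then satisfies
$$F(z)-F^\star\le4\Gamma_k,\qquad\|z-a_k\|\le4D.$$
The point $W^0$ satisfies the same bounds with $k=-U$. Applying them to $z_{k-1}$ and $z^\star$ gives (6).

For $k\ge1$, the point $z=z_{k-1}$ is $(s_{k-1},4\Gamma_k)$-flat. Since $s_kR_k+s_k^2\lesssim\Gamma_k$,
$$\varphi_k(x)\ge F(z)+\frac{\varepsilon_0}{\omega_k^2}\|x-z\|-O(\Gamma_k),\qquad\varphi_k(z)\le F(z)+O(\Gamma_k).$$
So a minimizer exists, and (6) follows.

*Success.* Drop the index $k$. Since $n$ is within a constant factor of $\nu/\omega^4$, (6) gives
$$\mathcal E\lesssim\Gamma+\omega^{12}\Gamma+A\eta^2\nu^2\omega^{12}\lesssim\omega^{12}\Gamma .$$
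By Lemma 5, the expected gap is $O(\Gamma/(A\omega^2))$. The probability of leaving the stated ball is $O(1/(A\omega)^2)$. So all phases succeed with probability $1-O(1/A)$, and we fix $A$ accordingly.

The point $z_U$ is then $(5\varepsilon_0,\varepsilon_0^2)$-flat. Let $g=\nabla F(z_U)$ and test flatness at $z_U-g$. This gives $\frac12\|g\|^2\le5\varepsilon_0\|g\|+\varepsilon_0^2$, so $\|g\|\le11\varepsilon_0\le\varepsilon$.

*Cost.* The number of passes is at most a constant times
$$2^U\sum_k2^{-|k|}(1+|k|)^{10}\lesssim\sqrt{D/\varepsilon}.$$

*Memory.* We have $\|z_0-a_0\|\le4D$ and $\sum_{k\ge1}\omega_k^3R_k\lesssim D$, so every anchor has norm $O(R)$. In phase $k$, the vectors $a_k$, $x-a_k$ and $v$ have total width
$$\log_2\frac R{R_k}+\log_2\frac{\omega_k^3R_k}{\eta\,\omega_k^3\sqrt n}+\tfrac12\log_2n+O(1)=b+O(1).$$
Each term is bounded below by a constant, because $\eta\sqrt n\le R_k\lesssim R$. The vector $\hat g$ has width $O(1)$. This proves the first statement, and shows that its failure probability can be any fixed positive constant.

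*Strong convexity.* If $\mu D\le\varepsilon$, the first statement suffices. Otherwise, apply it with target $\mu D$. In $O(\mu^{-1/2})$ passes this gives a point with $F-F^\star\le\mu D^2/2$.

Next run Algorithm 3 for $\lceil2\log_2(\mu D/\eta)\rceil$ consecutive phases, with
$$\varphi=F,\quad a=0,\quad n=\lceil\mu^{-1/2}\rceil,\quad H=\eta\sqrt n,\quad T=72n.$$
Here $\mathcal E\le3\operatorname{gap}(z)+72n^2\eta^2$. By Lemma 5, each phase halves the expected gap and adds at most $12n^2\eta^2$. The final expected gap is therefore $O(\eta^2/\mu)$.

Summed over these phases,
$$\sum n^2\,\mathbb E\mathcal E\lesssim D^2+(\eta/\mu)^2\log(\mu D/\eta)\lesssim D^2.$$
So, with any fixed probability below one, all iterates stay within $O(D)$ of $W^\star$ and the last output is within $O(\eta/\mu)$ of it. The width is $\log_2(R/H)+\frac12\log_2n+O(1)=b+O(1)$. A final application of the first statement, with distance $O(\eta/\mu)$, takes $O(\mu^{-1/2})$ passes. ∎

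## VI. Discussion

The bound in [1] calls for order $m^2L\Delta\sigma^2/\varepsilon^4$ subspace sample gradients. Its round count also contains a term $mL\Delta\varsigma^2/\varepsilon^4$, where $\varsigma$ bounds the gradient heterogeneity. Theorem 1 has leading term $\tilde O(mL\Delta\sigma/\varepsilon^3)$ and no dependence on $\varsigma$. It uses the mean-squared smoothness in Assumption 3, which [1] does not assume and without which $\varepsilon^{-4}$ is optimal [17].

The results have several limits. Optimality refers to gradient evaluations and synchronizations; we do not prove that the factor $m$ per pass is necessary. The second term in Theorem 2 is of lower order as $\varepsilon\to0$, but can dominate when $\Delta$ is small. The constants are large, the grids are fixed-point, and activations are not counted, as in the memory analysis of [1]. We report no experiments.

## VII. Conclusion

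The memory needed to write down a stationary point is, up to a constant number of bits per parameter, enough to find one with acceleration or with drift correction at the optimal rate. A doubly logarithmic addition also suffices for near-optimal variance reduction. Two questions remain open: whether that addition can be made constant, and whether a similar statement holds for the function-value error of general convex losses.

## References

[1] G. Yang, T. Wu, Y. Guo, Y. Sun, and Y. Gong, "FedKRSO: Communication and memory efficient federated fine-tuning of large language models," arXiv:2602.03019, 2026.

[2] E. Hu et al., "LoRA: Low-rank adaptation of large language models," ICLR, 2022.

[3] Y. Chen, Y. Zhang, Y. Liu, K. Yuan, and Z. Wen, "A memory efficient randomized subspace optimization method for training large language models," ICML, 2025.

[4] S. Zhu, Z. Huang, Y. Xu, and P. Li, "Subspace optimization for efficient federated learning under heterogeneous data," arXiv:2604.25467, 2026.

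[5] Y. He, Z. Huang, J. Geng, and K. Yuan, "FedSLoP: Memory-efficient federated learning with low-rank gradient projection," arXiv:2604.24012, 2026.

[6] G. Omiya, P.-L. Poirion, and A. Takeda, "Randomized subspace Nesterov accelerated gradient," arXiv:2605.00740, 2026.

[7] L. Peng and W. Yin, "Block acceleration without momentum: On optimal stepsizes of block gradient descent for least-squares," arXiv:2405.16020, 2024.

[8] T. Dettmers, M. Lewis, S. Shleifer, and L. Zettlemoyer, "8-bit optimizers via block-wise quantization," ICLR, 2022.

[9] B. Li, J. Chen, and J. Zhu, "Memory efficient optimizers with 4-bit states," NeurIPS, 2023.

[10] M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni, "ECO: Quantized training without full-precision master weights," arXiv:2601.22101, 2026.

[11] C. De Sa et al., "High-accuracy low-precision training," arXiv:1803.03383, 2018.

[12] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," NeurIPS, 2017.

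[13] B. Woodworth and N. Srebro, "Open problem: The oracle complexity of convex optimization with limited memory," COLT, 2019.

[14] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," COLT, 2022.

[15] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

[16] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," NeurIPS, 2018.

[17] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[18] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[19] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," NeurIPS, 2022.

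[20] H. Li and Z. Lin, "Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity," *JMLR*, 2023.

[21] N. Marumo and A. Takeda, "Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians," *Math. Program.*, 2024.

[22] H. Zhang et al., "Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization," arXiv:2610.00245, 2026.

[23] A. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, 1992.

[24] G. Lan, Y. Ouyang, and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," arXiv:2310.12139, 2023.

[25] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, 1974.

[26] S. Malladi et al., "Fine-tuning language models with just forward passes," NeurIPS, 2023.

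[27] A. Nemirovsky and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[28] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, 1983.
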